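# Precomputation Cannot Replace Subgraph GNNs: Tight Memory Bounds for Counting Attributed Substructures

Claude

*Autonomous unpublished manuscript*

## Abstract

A popular way to speed up expressive graph neural networks (GNNs) is to precompute structural embeddings and then run a cheap network on the augmented graph. We study how much this can save when the substructures to be counted involve node attributes. We allow any equivariant precomputation on the graph structure, at any cost, including rewiring and auxiliary nodes. On $n$-node graphs whose rooted subgraphs have at most $b$ nodes, counting any connected induced substructure with $\ell$ nodes takes exactly $\Theta(nb^{\lceil \ell/2\rceil-1})$ hidden states. A network with no precomputation attains this bound. For subgraph counting, we determine the exponent for every connected pattern within a factor of $4/3$, and show that $o(nb)$ hidden states count nothing but stars. One binary attribute suffices for all the lower bounds.

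## 1 Introduction

Message Passing Neural Networks (MPNNs) are cheap, but they cannot count triangles [7]. Subgraph GNNs can, at the price of storing a separate copy of each rooted subgraph [30, 32]. If these subgraphs have $b$ nodes, the number of hidden states grows from $n$ to $nb$.

Yan et al. [29] asked whether a GNN can count substructures both efficiently and provably. Their ESC-GNN summarizes the rooted subgraphs in a preprocessing step and then keeps only $n$ hidden states. It counts triangles, 4-cycles and 4-cliques. Positional encodings, rewiring, virtual nodes and topological liftings follow the same plan: process the structure once, then learn on the result.

For substructures without attributes this plan has no expressive limit, since preprocessing could output the count itself. Applications, however, ask for a ring of carbon atoms or a triangle of active users, and the relevant node property is often learned during training. Such counts must be formed by the network.

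This leads to our question: **how much memory can structural precomputation save when counting attributed substructures?** We split it in two. (1) How many hidden states suffice without precomputation? (2) Can any equivariant precomputation do with fewer? Our contributions are as follows.

(1) We give an upper bound for every connected pattern in terms of a known variant of treewidth.

(2) We prove a lower bound against every equivariant precomputation. It matches the upper bound up to a constant factor for all connected induced patterns, and for homomorphism counts of all connected bipartite patterns. In the remaining cases it determines the exponent within a factor of $4/3$.

(3) We introduce a parity construction inside a symplectic space. Its symmetry group is so large that any affordable auxiliary node behaves like a few linear combinations of ordinary nodes.

## 2 Related Works

### 2.1 Counting power of GNNs

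Arvind et al. [2] and Chen et al. [7] studied which substructures the Weisfeiler–Leman (WL) tests count. Exact answers are now known for the WL hierarchy [16, 23] and for several subgraph GNNs [31]. Each of these results fixes an architecture. Ours fixes only the number of hidden states.

### 2.2 Positional and structural encodings

The power of particular encodings has been analyzed for distances [29], pattern counts [3, 4] and spectral projections [12, 33]. Our lower bound covers every equivariant encoding of the structure at once, including the attribute-free versions of these.

### 2.3 Lower bounds from symmetry

The closest results concern symmetric circuits [1, 9], where small size forces small supports and a pebble game finishes the proof. We follow this outline. Those circuits take the adjacency matrix as input and respect full symmetric groups, so they cannot depend on a preprocessed graph. Our networks need only respect the automorphisms of one graph. Pago [24] studies XOR circuits with such restricted symmetry. Maron et al. [21] bound the tensor order of networks invariant under alternating groups, whereas our hidden states need not be tuples.

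We use the parity idea of Cai, Fürer and Immerman [5], the counting argument of Roberson [25], and the product argument of Seppelt [27]. Our support lemma is a quantitative finite analogue of the small index property [10]. Its proof draws on the rank of a representation [13], Flanders' argument [11], and groups generated by transvections [22].

## 3 Preliminaries

Graphs are finite and simple. A binary node attribute on $G=(V,E)$ is a set $S\subseteq V$ of *marked* nodes. The task is to count substructures of the induced graph $G[S]$.

A *counting function* is a nonzero finite sum $f=\sum_F\alpha_F\hom(F,\cdot)$ over pairwise non-isomorphic connected graphs. Its *support* consists of the $F$ with $\alpha_F\ne0$. Let $\ell$ be the largest number of nodes of a graph in the support. For $1\le b\le n$, let $\mathcal G(n,b)$ be the class of $n$-node graphs in which every $\ell$-hop neighborhood has at most $b$ nodes. Taking $b=n$ imposes no restriction.

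We use three standard facts [8, 18].

- The number of subgraphs isomorphic to a connected $F$ is a counting function. Its support is the set of all homomorphic images of $F$.
- The number of induced copies of a connected $\ell$-node graph is a counting function. Its support contains $K_\ell$ and no graph with more nodes.
- For pairwise non-isomorphic $F_1,\dots,F_h$, there are graphs $Z_1,\dots,Z_h$ such that the matrix $(\hom(F_i,Z_j))$ is invertible.

A *lenient tree decomposition* of $F$ is a tree with bags $B_t\subseteq V(F)$. The bags containing any given node form a nonempty subtree. Every edge lies in one bag or in the union of two adjacent bags. Let $\operatorname{lw}(F)$ be the least possible size of the largest bag. Two bags show that $\operatorname{lw}(F)\le\lceil |V(F)|/2\rceil$.

A *strict bramble* is a family of pairwise intersecting node sets, each inducing a connected subgraph. Its *order* is the least size of a set meeting all its members.

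**Theorem 3.1** (Lardas et al. [17]). *The maximum order of a strict bramble of $F$ equals $\operatorname{lw}(F)$.*

We write $r(f)$ for the maximum of $\operatorname{lw}(F)$ over the support of $f$. Constants in asymptotic notation depend only on $f$.

## 4 Counting Power of Precomputation

### 4.1 GNNs with precomputation

**Definition 4.1.** A *scheme* assigns to each graph $G=(V,E)$ a finite set $\mathcal T\supseteq V$ of *tokens*, and a label $s(z,z')$ for every ordered pair of tokens. It must be *equivariant*: every automorphism of $G$ extends to a label-preserving permutation of $\mathcal T$.

The scheme does not see $S$. Labels may have any size and need not be computable.

The network keeps one hidden state per token. The initial state $\operatorname{col}^0_S(z)$ records $s(z,z)$, whether $z\in V$, and whether $z\in S$. The update is

$$
\operatorname{col}^{t+1}_S(z)=\Big(\operatorname{col}^t_S(z),\ \{\!\!\{(s(z,z'),\operatorname{col}^t_S(z')):z'\in\mathcal T\}\!\!\}\Big).\tag{1}
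$$

These colors determine the output of every message passing or attention network on the tokens, of any width and depth.

**Definition 4.2.** A scheme *counts* $f$ on a class $\mathcal G$ if, whenever $G,G'\in\mathcal G$ and $f(G[S])\neq f(G'[S'])$, the two color histograms differ in some round. Let $\operatorname{mem}_f(n,b)$ be the least worst-case number of tokens of a scheme that counts $f$ on $\mathcal G(n,b)$.

**Examples.** ESC-GNN and node-level graph transformers have $n$ tokens, with their encodings as labels. A subgraph GNN rooted at nodes has at most $nb$ tokens. Virtual nodes, clusters, cells and learned edge states are further tokens. A layer that combines three states at once is simulated by one token per interacting triple.

**Example 4.3.** The cuboctahedron has as nodes the 12 vectors $e_i-e_j\in\mathbb R^4$, adjacent when their inner product is 1. The six nodes involving $e_4$ induce two triangles, and the other six induce a hexagon.

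Mark either set. At inner products $2,1,0,-1,-2$, a marked node sees $1,2,0,2,1$ marked nodes, and an unmarked node sees $0,2,2,2,0$. Pairs with equal inner product are related by an automorphism, so they have equal labels. Hence no structural embedding on these 12 tokens separates the two markings.

### 4.2 Memory needed for counting

We first give the upper bound. Proofs not given here are in the appendix.

**Theorem 4.4.** *For every counting function, $\operatorname{mem}_f(n,b)=O(nb^{r(f)-1})$. The tokens can be taken to be tuples of nodes, with labels recording only equalities and adjacencies.*

Our main result is the lower bound.

**Theorem 4.5.** *Let $F$ be in the support of $f$ and let $k\geq1$ be an integer. Suppose that one of the following holds:*

*(a) $\operatorname{lw}(F)>4k/3$;*

*(b) $F$ is bipartite and $\operatorname{lw}(F)>k$;*

*(c) $F$ is a clique with more than $2k$ nodes.*

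*Then $\operatorname{mem}_f(n,b)=\Omega(nb^k)$. In case (c), the same bound holds for deciding whether $G[S]$ contains $F$.*

**Corollary 4.6.**

1. *Induced counting of any connected $\ell$-node pattern takes $\Theta(nb^{\lceil\ell/2\rceil-1})$ tokens.*
2. *Subgraph counting takes $\Theta(n)$ tokens for stars and $\Omega(nb)$ tokens for every other connected pattern.*
3. *For connected bipartite $F$, counting $\hom(F,\cdot)$ takes $\Theta(nb^{\operatorname{lw}(F)-1})$ tokens.*
4. *For every $f$, with $r=r(f)$, the number of tokens is $\Omega(nb^{\lceil3r/4\rceil-1})$ and $O(nb^{r-1})$. These bounds agree when $r\le3$.*

*Proof.* Every scheme has at least $n$ tokens, which covers the cases with exponent zero. Parts 1, 3 and 4 then follow from Theorem 4.4 and cases (c), (b) and (a), respectively.

For part 2, every homomorphic image of a star is a star and has $\operatorname{lw}=1$. Any other connected graph contains a cycle, or a three-edge path whose ends can be merged. So some image contains a cycle $C$. The sets $V(C)\setminus\{v\}$ form a strict bramble of order 2, and case (a) applies with $k=1$. ∎

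**Compared with ESC-GNN.** Triangles, 4-cycles, 4-cliques and 3-paths can be counted with $n$ hidden states when there are no attributes [29]. With one binary attribute, each needs $\Theta(nb)$, whatever is precomputed. This is the memory of a subgraph GNN rooted at nodes.

**Compared with the cost of MPNNs.** Since $|E|\le nb$, no scheme with $O(|V|+|E|)$ tokens counts a connected induced pattern on five or more nodes in all graphs. For $b=n$, full attention over the required $n^{\lceil\ell/2\rceil}$ tokens costs $\Omega(n^\ell)$, the cost of exhaustive search.

## 5 Hard Graphs for Precomputation

Example 4.3 is easily defeated by auxiliary tokens, because its automorphism group is small. We need graphs in which every useful way of breaking symmetry is expensive.

### 5.1 Construction

Fix $F$ and $k$ as in Theorem 4.5, and number the nodes of $F$ from 1. Put $R=8(k+1)$ and fix a prime $p>R+1$.

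For a function $y$ on $V(F)$, let $F_y$ consist of the edges $ij$ with $y_i\ne y_j$. Write $\tau^*$ for the fractional vertex cover number, which equals the fractional matching number.

**Lemma 5.1.** *There is a strict bramble $\mathcal B$ of $F$, with no singleton member, such that every $y$ with $\tau^*(F_y)\le k$ is constant on some member of $\mathcal B$.*

**Lemma 5.2.** *There are a finite field $\mathbb F_q\supseteq\mathbb F_{p^2}$ and an antisymmetric matrix $J$ over $\mathbb F_q$, supported on the edges of $F$, with the following property. For every $y\in\mathbb F_{p^2}^{V(F)}$, the symmetric matrix $Q^y_{ij}=(y_i-y_j)J_{ij}$ has rank at least $2\tau^*(F_y)$.*

**The space.** Let $d\ge|V(F)|$ be large, and pad $J$ and $Q^y$ with zeros to size $d\times d$. Give $\mathbb V=\mathbb F_q^d\times\mathbb F_q^d$ the symplectic form

$$\omega((u,w),(u',w'))=u\cdot w'-u'\cdot w.$$

Its isometry group $\mathrm{Sp}$ contains the abelian group $A$ of *shifts*

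$$\sigma_M(u,w)=(u,w+Mu),\qquad M=M^\top.$$

**The graph.** For a graph $Z$, let $H(Z)$ have node set $V(F)\times\mathbb V\times V(Z)$. Join $(i,v,a)$ to $(j,v',a')$ when

$$ij\in E(F),\qquad \omega(v,v')=0,\qquad aa'\in E(Z).$$

The group $\mathrm{Sp}$ acts by automorphisms on the middle coordinate.

**The attributes.** Let $\operatorname{Tr}:\mathbb F_q\to\mathbb F_p$ be the field trace. For $c\in\mathbb F_p^{V(F)}$, mark

$$S_c=\Big\{(i,(e_i,w),a):\operatorname{Tr}\Big(\sum_jJ_{ij}w_j\Big)=c_i\Big\}.$$

The marked subgraph is a categorical product $X_c\times Z$. The nodes of $X_c$ are the pairs $(i,w)$ satisfying this equation. Two such nodes $(i,w)$ and $(j,w')$ are adjacent when $ij\in E(F)$ and $w_j=w'_i$.

### 5.2 Properties

Set
$$m=q^{2d(k+1)-8R^2}.$$
The first property says that a token with fewer than $m$ symmetric copies can constrain a shift in only $k$ directions.

**Lemma 5.3.** *Let $d$ be sufficiently large. For every subgroup $L\le\mathrm{Sp}$ of index less than $m$, there is a subspace $K\le\mathbb F_q^d$ of dimension at most $k$ such that $\sigma_M\in L$ whenever $MK=0$.*

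Let $G$ be the disjoint union of $H(Z)$ and any other graph, on which $\mathrm{Sp}$ acts trivially. Fix a scheme. For a token $z$, let $L_z$ be the group of all $g\in\mathrm{Sp}$ having a label-preserving extension that fixes $z$.

**Proposition 5.4.** *Let $d$ be sufficiently large. If every $L_z$ has index less than $m$ and $\sum_i c_i=1$, then $S_0$ and $S_c$ give the same color histogram in every round.*

The last property lets us add up the cost over disjoint copies.

**Lemma 5.5.** *Let $d$ be sufficiently large. If $\mathrm{Sp}^N$ acts on fewer than $Nm/2$ points, then one of its $N$ factors has only orbits of size less than $m$.*

## 6 Conclusion

Structural precomputation can remove the cost of counting substructures without attributes. One attribute restores it. For connected induced patterns, unlimited equivariant precomputation saves at most a constant factor of memory over a plain tuple network, and for triangles the memory of subgraph GNNs is optimal. A smaller provable model must read the attributes while choosing its tokens or labels, give up equivariance, or restrict its input graphs further.

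## A The Proof of Theorem 4.4

We adapt the usual dynamic program for tree decompositions [26]. Put $r=r(f)$. The tokens are the empty tuple and all tuples of length at most $r$ that lie within $\ell$ hops of their first entry. Tuples of length one are the nodes. There are at most $1+rnb^{r-1}$ tokens.

A label records the lengths of the two tuples and all equalities and adjacencies among their entries. After one round, the color of a token determines which of its entries are marked.

Fix $F$ in the support and a rooted lenient decomposition with bags of size at most $r$. Order each bag, so that its assignments are tuples. For a token $z$ assigning $B_t$, set $h_t(z)=0$ unless $z$ is a homomorphism from $F[B_t]$ to $G[S]$. Otherwise set

$$h_t(z)=\prod_{t'\text{ child of }t}\ \sum_{z'}h_{t'}(z').$$

The sum is over tokens $z'$ assigning $B_{t'}$ such that $z$ and $z'$ agree on $B_t\cap B_{t'}$ and together preserve all edges in $B_t\cup B_{t'}$. This condition is read from $s(z,z')$. By induction, $h_t(z)$ is therefore a fixed function of the color of $z$ after enough rounds.

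A node shared by two child subtrees lies in $B_t$. An edge among the nodes at or below $t$ lies in $B_t$, within one child subtree, or in some $B_t\cup B_{t'}$. So $h_t(z)$ counts the homomorphisms on these nodes that extend $z$ and send every bag at or below $t$ to a token.

Since $F$ is connected, every homomorphism from $F$ sends every bag to a token. Summing $h_t$ at the root gives $\hom(F,G[S])$. ∎

## B The Proofs of Lemmas 5.1 and 5.2

We use three classical facts [15, 19]. Some optimal fractional vertex cover has values in $\{0,\frac12,1\}$. In a bipartite graph some optimal one is integral. Finally, every graph has a node-disjoint collection of edges and odd cycles covering exactly $2\tau^*$ nodes.

### Lemma 5.1

In cases (a) and (b), take a strict bramble of order $\operatorname{lw}(F)$. Its order is at least 2, so it has no singleton member. If $F_y$ has a vertex cover of size less than $\operatorname{lw}(F)$, some member avoids this cover. That member is connected and contains no edge of $F_y$, so $y$ is constant on it. This proves (b).

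**Case (a).** Suppose first that $y$ has at most three values. We round a half-integral optimal cover as in [14]. Keep the nodes of weight 1. Group the nodes of weight $\frac12$ by their value of $y$, and keep all but the largest group. The result covers $F_y$ and has size at most $\frac43\tau^*(F_y)<\operatorname{lw}(F)$.

For general $y$, call a union of level sets *large* if it contains a member of $\mathcal B$. Let $U$ be a minimal large union. Suppose that it splits into two nonempty unions $U_1,U_2$. Merging level sets does not increase $\tau^*$, so one of $U_1$, $U_2$ and $V(F)\setminus U$ is large. The last is impossible because members intersect, and the others contradict minimality. Hence $U$ is a single level set.

**Case (c).** Let $F=K_h$, so that $h\ge3$, and take all sets of more than $h/2$ nodes. Suppose that every level set has at most $h/2$ nodes. Arrange the nodes on a circle with each level set consecutive. The rotation by $\lfloor h/2\rfloor$ sends every node to a different level set. Giving each resulting pair weight $\frac12$, with multiplicity, yields a fractional matching of $F_y$ of weight $h/2>k$. This is a contradiction. ∎

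### Lemma 5.2

As for the Tutte matrix [20], treat the entries $J_{ij}$ for edges with $i<j$ as indeterminates. For each $y$, choose disjoint edges and odd cycles of $F_y$ covering a set $U$ of size $2\tau^*(F_y)$.

In $\det Q^y[U,U]$, consider the monomial that uses each chosen single edge twice and each cycle edge once. It arises only from the two orientations of each cycle, and these contribute equally because $Q^y$ is symmetric. Its coefficient is thus a signed power of 2 times a product of nonzero differences $y_i-y_j$. As $p$ is odd, the determinant is a nonzero polynomial.

There are finitely many $y$. The product of their determinants is nonzero at some point over a sufficiently large extension of $\mathbb F_{p^2}$. ∎

## C The Proof of Lemma 5.3

For $v\in\mathbb V$ and $\lambda\in\mathbb F_q$, define the transvection $T_{v,\lambda}(x)=x+\lambda\omega(x,v)v$. Note that $T_{(0,x),\lambda}=\sigma_{\lambda xx^\top}$. Put

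$$\Sigma=\{v\ne0:T_{v,\lambda}\in L\text{ for all }\lambda\}.$$

This set is invariant under $L$ and under nonzero scalars. Applying $T_{u,\lambda}$ to $v$ therefore gives

$$u,v\in\Sigma,\quad\omega(u,v)\ne0\quad\Longrightarrow\quad\langle u,v\rangle\setminus\{0\}\subseteq\Sigma.\tag{2}$$

**Step 1: $\Sigma$ contains large subspaces, apart from zero.** The characters of $A$ are

$$\psi_Q(\sigma_M)=\exp\big(2\pi\mathrm i\operatorname{Tr}(\operatorname{tr}QM)/p\big),$$

one for each symmetric matrix $Q$. Let $\mathcal Q$ be the additive group of those $Q$ for which $\psi_Q$ is trivial on $A\cap L$. Each of these characters occurs in the permutation representation on $\mathrm{Sp}/L$, since that set contains the $A$-orbit $A/(A\cap L)$.

For invertible $P$, the isometry $(u,w)\mapsto(P^{-\top}u,Pw)$ conjugates $\sigma_M$ to $\sigma_{PMP^\top}$. Hence, if $\psi_Q$ occurs, so does the character of every matrix congruent to $Q$.

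Let $Q\in\mathcal Q$ have rank $\rho$. It is congruent to a diagonal matrix $D$ whose first $\rho$ entries are nonzero. For lower unitriangular $P$, the matrix $PDP^\top$ determines the first $\rho$ columns of $P$. So $Q$ is congruent to at least

$$q^{\sum_{i=1}^{\rho}(d-i)}\ge q^{\rho(d-1)/2}$$

matrices. The representation has dimension less than $q^{2d(k+1)}$, which forces $\rho\le R$.

Now choose $Q\in\mathcal Q$ of maximum rank $\rho$, and a basis $x_1,\dots,x_\rho$ of a complement of its kernel. Let $x\in\ker Q$ and $Q'\in\mathcal Q$. The Gram determinant of $Q+tQ'$ on $x_1,\dots,x_\rho,x$ vanishes for all $t\in\mathbb F_p$. Its degree is at most $\rho+1<p$, so it vanishes identically. Its linear coefficient is a nonzero multiple of $x^\top Q'x$, and thus $x^\top Q'x=0$.

Every character trivial on $A\cap L$ is therefore trivial on $\sigma_{\lambda xx^\top}$, so this shift lies in $L$. Hence $\Sigma\cup\{0\}$ contains a subspace $\Lambda_1\le0\times\mathbb F_q^d$ of dimension at least $d-R$. Applying the same argument to a conjugate of $L$ gives such a subspace $\Lambda_2\le\mathbb F_q^d\times0$.

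**Step 2: enlarging a subspace.** Call a subspace $W\le\mathbb V$ *good* if $W\not\subseteq W^\perp$ and $W\setminus W^\perp\subseteq\Sigma$. We claim that if $W$ is good and $v\in\Sigma\setminus(W\cup W^\perp)$, then $W'=W+\langle v\rangle$ is good.

Let $x\in(v+W)\setminus W^\perp$. Choose $x'\in v+W$ with

$$x'-v\notin W^\perp,\quad x'-x\notin W^\perp,\quad\omega(v,x'-v)\ne0,\quad\omega(x,x'-x)\ne0.$$

Each condition excludes a proper affine subspace of $v+W$, and $q>4$, so $x'$ exists. Both differences lie in $\Sigma$. Applying (2) to $v$ and $x'-v$ gives $x'\in\Sigma$. Applying it to $x'$ and $x'-x$ gives $x\in\Sigma$.

A vector of $(v+W)\cap W^\perp$ is orthogonal to all of $W'$. So the only remaining vectors of $W'\setminus W'^\perp$ are those $x\in W\cap W^\perp$ with $\omega(v,x)\ne0$. For these, $v+x\in\Sigma$ by the previous paragraph, and (2) gives $x\in\Sigma$. This proves the claim.

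**Step 3: an invariant subspace.** Take $d>2R$. Then some vector of $\Lambda_1$ is not orthogonal to some vector of $\Lambda_2$. By (2) they span a good subspace. Extend it to a maximal good subspace $W$.

Step 2 gives $\Sigma\subseteq W\cup W^\perp$. A subspace contained in the union of two subspaces lies in one of them, and neither $\Lambda_i$ lies in $W^\perp$. Hence both lie in $W$, and $j=\dim W^\perp\le2R$.

For $g\in L$, the subspace $gW$ is good, so

$$gW\subseteq W\cup W^\perp\cup(gW)^\perp.$$

A vector space over $\mathbb F_q$ is not a union of three proper subspaces. The last two subspaces have smaller dimension than $gW$. Therefore $gW=W$, and $L$ stabilizes $W^\perp$.

By Witt's theorem [28], $\mathrm{Sp}$ is transitive on independent $j$-tuples with a given Gram matrix. For large $d$ there are at least

$$\prod_{i=0}^{j-1}(q^{2d-i}-q^i)\ge q^{2dj-j^2}$$

such tuples. Each subspace has at most $q^{j^2}$ ordered bases. The orbit of $W^\perp$ thus has size at least $q^{2dj-8R^2}$. It also has size less than $m$, so $j\le k$.

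**Step 4: the shifts.** Let $K$ be the projection of $W^\perp$ to the first coordinate, and let $K^\circ$ be its orthogonal complement for the dot product. If $x\in K^\circ$, then $(0,x)\in W$. Hence $\sigma_{\lambda xx^\top}\in L$ provided that $(0,x)\notin W^\perp$.

If $(0,x)\in W^\perp$, choose $x'\in K^\circ$ with $(0,x')\notin W^\perp$, which is possible as $d>2k$. The same conclusion follows from

$$2xx^\top=(x+x')(x+x')^\top+(x-x')(x-x')^\top-2x'x'^\top.$$

Every symmetric $M$ with $MK=0$ is a sum of matrices $\lambda xx^\top$ with $x\in K^\circ$. So $\sigma_M\in L$. ∎

## D The Proof of Proposition 5.4

Write $\operatorname{col}_c$ for $\operatorname{col}_{S_c}$, and define

$$(\partial M)_i=\operatorname{Tr}\Big(\sum_jJ_{ij}M_{ij}\Big).$$

Then $\sigma_M(S_c)=S_{c+\partial M}$. Every label-preserving extension $\pi$ of $\sigma_M$ therefore satisfies

$$\operatorname{col}^t_{c}(z)=\operatorname{col}^t_{c+\partial M}(\pi z).\tag{3}$$

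**What a token can observe.** For a subspace $K$ of dimension at most $k$, let $D_K=\{\partial M:M=M^\top,\ MK=0\}$. Let $Y_K$ be its orthogonal complement in $\mathbb F_p^{V(F)}$.

For $y\in Y_K$ and $x\in K^\circ$, taking $M=\lambda xx^\top$ gives

$$0=y\cdot\partial M=\operatorname{Tr}\big(\tfrac12\lambda\,x^\top Q^yx\big)\qquad\text{for all }\lambda.$$

Thus $x^\top Q^yx=0$, and by polarization the bilinear form $Q^y$ vanishes on $K^\circ$.

Take $y,y'\in Y_K$ and $\theta\in\mathbb F_{p^2}\setminus\mathbb F_p$. The form $Q^{y+\theta y'}$ also vanishes on $K^\circ$. Its matrix maps $K^\circ$ into $K$, so its rank is at most $2k$. By Lemmas 5.2 and 5.1, $y+\theta y'$ is constant on a member of $\mathcal B$. Hence $y$ and $y'$ are both constant on that member.

**A consistent choice of values.** Whenever $y$ is constant on a member of $\mathcal B$, let $\varphi(y)$ be that constant. This is well defined because members intersect. By the previous paragraph, $\varphi$ is defined and additive on each $Y_K$. Therefore

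$$C_K=\{c:y\cdot c=\varphi(y)\text{ for all }y\in Y_K\}$$

is a coset of $D_K$. It has three properties.

1. Any two sets $C_K,C_{K'}$ intersect. The two linear restrictions of $\varphi$ agree on $Y_K\cap Y_{K'}$, so they have a common linear extension.
2. If $c\in C_{\langle e_i\rangle}$, then $c_i=0$. The indicator of $i$ lies in $Y_{\langle e_i\rangle}$, and its value under $\varphi$ is 0 because $\mathcal B$ has no singleton.
3. $C_0=\{c:\sum_i c_i=1\}$. Constants lie in $Y_0$ by antisymmetry of $J$. Conversely, $y\in Y_0$ gives $Q^y=0$, so $F_y$ has no edges and $y$ is constant.

**Assigning subspaces.** Let $\widetilde A$ be the group of all label-preserving extensions of shifts. Lemma 5.3 gives each token $z$ a subspace $K_z$ of dimension at most $k$ such that every $\sigma_M$ with $MK_z=0$ has an extension fixing $z$.

Since $A$ is abelian, conjugation shows that one subspace serves a whole $\widetilde A$-orbit $O$. Call it $K_O$. For a node $(i,(u,w),a)$ of $H(Z)$ we use $\langle u\rangle$.

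**Induction.** We claim that

$$\operatorname{col}^t_0(z)=\operatorname{col}^t_c(z)\qquad\text{for all }t,\ z,\text{ and }c\in C_{K_z}.$$

For $t=0$ this is property 2, since only nodes $(i,(e_i,w),a)$ can be marked.

Assume the claim for $t$. Fix $z$, $c\in C_{K_z}$ and an orbit $O$. By property 1, choose $c'\in C_{K_z}\cap C_{K_O}$. Then $c=c'+\partial M$ for some $M$ with $MK_z=0$. Let $\pi$ extend $\sigma_M$ and fix $z$. For $z'\in O$, the induction hypothesis and (3) give

$$\operatorname{col}^t_0(z')=\operatorname{col}^t_{c'}(z')=\operatorname{col}^t_c(\pi z'),\qquad s(z,z')=s(z,\pi z').$$

So $O$ contributes the same multiset to (1) under both markings. Taking all orbits proves the claim for $t+1$.

Finally, let $\sum_i c_i=1$, so that $c\in C_0$. The same argument, with the zero subspace in place of $K_z$, matches the colors within every orbit. Hence the histograms agree. ∎

## E The Proof of Lemma 5.5

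We use that $\mathrm{Sp}$ is perfect and that its proper normal subgroups lie in $\{\pm1\}$ [28]. For large $d$ we have $2\le m\le|\mathrm{Sp}|/2$.

Let $O$ be an orbit of $\mathrm{Sp}^N$. Each factor is normal, so its orbits in $O$ have equal size. Let $I$ be the set of factors for which this size is at least $m$. We show that $|O|\ge|I|m/2$. Summing over all $O$ then proves the lemma.

Assume $I\ne\emptyset$, and let $O'\subseteq O$ be an orbit of the product of the factors in $I$. Choose a minimal $I_1\subseteq I$ whose product is transitive on $O'$.

Add the factors of $I_1$ one at a time. A factor that preserved all orbits of the earlier ones could be omitted. Each factor after the first therefore at least doubles the orbit size, and

$$|O'|\ge2^{|I_1|-1}m\ge|I_1|m.$$

The product of the other $h=|I\setminus I_1|$ factors commutes with a transitive group, so its image acts freely on $O'$ [6]. Its kernel projects into $\{\pm1\}$ in every factor. Otherwise that projection would be onto, and taking commutators would put the whole factor in the kernel. Hence

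$$|O'|\ge(|\mathrm{Sp}|/2)^h\ge hm.$$

One of $|I_1|$ and $h$ is at least $|I|/2$. ∎

## F The Proof of Theorem 4.5

Fix $c$ with $\sum_i c_i=1$.

**The marked graphs differ.** A homomorphism $F\to X_c$ projects to a homomorphism $F\to F$. For a fixed projection, the possible vectors $(w^{(i)})_{i\in V(F)}$ are the solutions of an $\mathbb F_p$-linear system. The corresponding system for $X_0$ is its homogeneous version, which has at least as many solutions.

For the identity projection, adjacency requires $w^{(i)}_j=w^{(j)}_i$ on every edge. Summing the node equations gives

$$1=\sum_i c_i=\operatorname{Tr}\Big(\sum_{i,j}J_{ij}w^{(i)}_j\Big)=0.$$

So this system has no solution, while the homogeneous one does. Therefore

$$\hom(F,X_0)>\hom(F,X_c).\tag{4}$$

**The input graphs.** Let $F_1=F,\dots,F_h$ be the support of $f$. Choose $Z_1,\dots,Z_h$ with $(\hom(F_i,Z_j))$ invertible, and let $\zeta$ be their largest number of nodes.

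For bounded $b$, the theorem follows from $|\mathcal T|\ge n$. Otherwise, let $d$ be the largest integer with $\ell\zeta q^{2d}\le b$, and put $N=\lfloor n/b\rfloor$. Let $G_j$ consist of $N$ copies of $H(Z_j)$, padded to $n$ nodes with isolated nodes. Then $G_j\in\mathcal G(n,b)$.

**A small scheme fails.** Suppose that a scheme counts $f$ with fewer than $Nm/2$ tokens on every $G_j$.

Call two tokens equivalent if a label-preserving permutation fixing every node maps one to the other. Two extensions of the same automorphism differ by such a permutation, and extensions preserve this equivalence. So $\mathrm{Sp}^N$ acts on the equivalence classes. Within one factor, the stabilizer of the class of $z$ is exactly $L_z$.

By Lemma 5.5, some copy of $H(Z_j)$ satisfies the hypothesis of Proposition 5.4. Mark $S_0$ or $S_c$ in that copy, and nothing elsewhere. The histograms agree, so $f(X_0\times Z_j)=f(X_c\times Z_j)$. Since homomorphism counts are multiplicative over products,

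$$\sum_i\alpha_{F_i}\big(\hom(F_i,X_0)-\hom(F_i,X_c)\big)\hom(F_i,Z_j)=0\qquad\text{for all }j.$$

Invertibility gives $\hom(F,X_0)=\hom(F,X_c)$, contradicting (4). Hence

$$\operatorname{mem}_f(n,b)\ge\frac{Nm}{2}\ge\frac n{4b}\,q^{-8R^2}\left(\frac b{\ell\zeta q^2}\right)^{k+1}=\Omega(nb^k).$$

**Detecting cliques.** In case (c), take $Z=F$. The graph $X_0\times F$ contains $F$, using $w=0$ throughout. A copy of $F$ in $X_c\times F$ would use each first coordinate $i$ exactly once. It would then solve the inconsistent system above. So the same indistinguishable markings prove the bound for detection. ∎

## G Limitations

First, for general non-bipartite patterns with $r(f)\ge4$, our exponents can differ by a factor of up to $4/3$. The loss comes from rounding the fractional cover in Lemma 5.1.

Second, the tight bounds concern hidden states. They also bound running time from below, but we do not determine the optimal number of messages.

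Third, the lower bound assumes that preprocessing is equivariant and does not read the attributes. Unique identifiers and attribute-dependent token selection fall outside it.

Finally, the constants are large, and the hard graphs are highly symmetric. The results are worst-case statements and make no prediction about accuracy on a particular benchmark.
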